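# Intervention Design for Temporal Causal Representation Learning: An Exact Criterion and the Asymptotically Optimal Number of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to a factor $1+o(1)$, how many experiments are needed to identify $K$ latent causal variables from temporal intervened sequences. We work in the setting of CITRIS, with known targets, two mechanisms per variable, no instantaneous effects and a bijective observation function, and we assume positive transition densities. The goal is to recover the statistic of each variable on which its intervention acts. Earlier work gave $\lfloor\log_2K\rfloor+2$ experiments, based on a pairwise condition on the targets. We show that this condition does not always imply identifiability, and we replace it by a condition that is necessary and sufficient for identifying all models with a given temporal graph.

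Let $\Delta$ be the largest out-degree of this graph, where variables whose intervention is not fully revealed by its dependence on the past count as children of one extra node. For every such graph, the minimal number of experiments is $(1+o(1))\max\{\Delta,\log_2K\}$ as $K\to\infty$, in the worst case over possibly vector-valued models. A random design that knows only $K$ and $\Delta$ attains this bound. For $\Delta\le2$, the number is exactly $\lfloor\log_2K\rfloor+2$.

## 1 INTRODUCTION

Causal representation learning seeks to recover causal variables from entangled observations such as videos, often with the help of interventions. Since experiments are costly, Lippe et al. (2022a) asked how few of them suffice. They considered CITRIS (Lippe et al., 2022b), whose identifiability theorem asks that no intervention target be a function of another single target. They proved that this condition can be met with $\lfloor\log_2K\rfloor+2$ experiments and no fewer. Their count is correct, but the condition does not guarantee identifiability. In Section 4, we give two models on three variables that satisfy it, generate the same data, and have different causal variables. Hence, the original question remains open.

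In this paper, we answer it for models with positive transition densities. The answer depends on the temporal graph, which we augment with one node for intervention effects that the past does not reveal. Let $\Delta$ be the largest out-degree of the augmented graph $G$, and let $N^*(G)$ be the least number of experiments that identifies all models compatible with $G$. Here, identification refers to the statistic of each variable on which its intervention acts, and the learner is not told the graph or the dimensions. We first characterize the successful designs by a rank condition and a linear program for each set of children (Theorem 3.5). We then prove that
$$N^*(G)=(1+o(1))\max\{\Delta,\log_2K\}\qquad(K\to\infty),$$
uniformly over all graphs (Theorem 3.7). The upper bound covers discrete, continuous and multidimensional variables, and it needs no smoothness or moment assumptions. The lower bound uses linear Gaussian models with one coordinate per incoming edge.

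Thus, $(1+o(1))\log_2K$ experiments suffice as long as $\Delta\le\log_2K$, and about $\Delta$ are needed beyond that point. For $\Delta\le2$, we recover the exact count of Lippe et al. (2022a). If, in addition, the extra node has no children, the interventions are known to be perfect and the remaining noise is independent of the past, one experiment can be saved (Corollary 3.9).

## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN

For observed causal variables, $\lfloor\log_2K\rfloor+1$ experiments are sufficient, and in the worst case necessary, to find the causal graph (Eberhardt et al., 2005). The underlying conditions concern pairs of variables and lead to separating systems (Hyttinen et al., 2013). Lippe et al. (2022a), the work closest to ours, carried this approach over to latent variables. We adopt their description of a design by binary codes.

Our conditions concern larger sets of codes, which connects the problem to binary matrices with independent columns (Bshouty and Mazzawi, 2015). The analysis of our random design uses the Littlewood–Offord inequality of Erdős (1945), a row-exposure argument that goes back to Komlós's work on random binary matrices, and the bound of Odlyzko (1988) on binary points in a subspace.

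### 2.2 CAUSAL REPRESENTATION LEARNING

Comparing log-densities across regimes is a standard tool in nonlinear ICA (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). The Darmois–Skitovich theorem and the orthogonal symmetry of Gaussians are equally standard in linear ICA (Comon, 1994), and Lippe et al. (2022b) use this symmetry for variables that are always intervened together. We rely on all three ideas.

For temporal data, Yao et al. (2022) and Lachapelle et al. (2026) obtain identifiability from sufficient variability of the mechanisms, the latter together with a sparsity constraint on the learned graph. We also vary one parent at a time, but leave the learned graph unconstrained. BISCUIT (Lippe et al., 2023) states the bound $\lfloor\log_2K\rfloor+2$ for scalar variables and unknown targets under either of two variability conditions. We return to these in Section 4.

Logarithmic bounds are also known in other settings. Bing et al. (2024) and Lee et al. (2026) consider linear mixing with interventions that fix the values of their targets. Cao et al. (2026) allow nonlinear mixing and show that $\lceil\log_2(K+1)\rceil$ interventional environments are optimal when each unit is observed with and without the intervention. We assume neither linear mixing nor such pairs. On the other hand, these works allow instantaneous effects, which we exclude.

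## 3 INTERVENTION DESIGN FOR TEMPORAL CAUSAL REPRESENTATION LEARNING

We begin with the setting and the notion of identifiability. Next, we derive the exact condition that a design has to satisfy. Finally, we count the experiments needed to meet it. Two combinatorial lemmas are proved in Appendix A.

### 3.1 TEMPORAL INTERVENED SEQUENCES

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. The latent state $C=(C_0,C_1,\dots,C_K)$ takes values in a product of standard Borel spaces. The block $C_0$ is never intervened on and contains, for instance, the observation noise. We observe $X^t=h(C^t)$ for a measurable bijection $h$ with measurable inverse. Given the previous state $u$ and the targets $I\in\{0,1\}^K$, the next state has density
$$p(c\mid u,I)=p_0(c_0\mid u)\prod_{i=1}^Kp_i(c_i\mid u,I_i)\tag{1}$$
with respect to a product of $\sigma$-finite measures. All factors are strictly positive. This allows soft and stochastic perfect interventions, but excludes deterministic ones.

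A *design* is a list of experiments $E_1,\dots,E_N\subseteq[K]$, where an observational regime counts as an experiment. Variable $i$ has the code $b^i_l=\mathbb 1[i\in E_l]$. We write $P_l(\cdot\mid x)$ for the law of $X^{t+1}$ given $X^t=x$ in experiment $l$. Two models are *equivalent* if these laws agree for all $l$ and $x$. The second model, which we call a *competitor* and mark with hats, can be any model of the form (1) with the same targets.

By positivity, all laws $P_l(\cdot\mid x)$ have the same null sets. We fix one of them as the underlying probability measure, and we regard $C_i$ and $\hat C_i$ as functions of the observation. Under this measure, the $C_i$ are mutually independent, and so are the $\hat C_i$. Equalities of random variables and of $\sigma$-fields are understood up to null sets.

The effect of the intervention on $C_i$ is described by
$$R_i(u)=\log\frac{p_i(C_i\mid u,1)}{p_i(C_i\mid u,0)},\qquad \mathcal M_i=\sigma\big(R_i(u):u\big),\qquad \mathcal D_i=\sigma\big(R_i(u)-R_i(u'):u,u'\big).$$
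Thus, $\mathcal M_i$ is the minimal sufficient statistic of $C_i$ for $I_i$, taken over all previous states.

**Definition 3.1.** *A design* identifies *a model if every equivalent competitor satisfies $\hat{\mathcal M}_i=\mathcal M_i$ for all $i\in[K]$.*

Lippe et al. (2022b) define minimal causal variables by splitting $C_i$ into an intervention-dependent part and a conditionally independent, invariant part. In every such split, $R_i(u)$ is a function of the dependent part. Hence, $\mathcal M_i$ is the minimal causal variable whenever it is itself the dependent part of a split. This includes the case $\mathcal M_i=\sigma(C_i)$, which holds in all our counterexamples. If no such split exists, our positive results concern only $\mathcal M_i$.

We call $C_i$ *responsive* if $\mathcal D_i=\mathcal M_i$. For example, consider a scalar variable with additive Gaussian noise around a non-constant function of the past. Under a perfect intervention it is responsive, since some difference $R_i(u)-R_i(u')$ is a non-constant affine function of $C_i$. Under a constant additive shift it is not. We collect the non-responsive variables under an extra node $*$.

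**Definition 3.2.** *An* augmented graph *$G$ consists of child sets $\mathrm{ch}(j)\subseteq[K]$, for $j\in\{0,1,\dots,K,*\}$, whose union is $[K]$. Its out-degree is $\Delta=\max_j|\mathrm{ch}(j)|$. A model is* compatible *with $G$ if*

1. *$R_i(u)=R_i(u')$ whenever $u,u'$ differ only in block $j$ and $i\notin\mathrm{ch}(j)$;*
2. *every variable $i\notin\mathrm{ch}(*)$ is responsive.*

*We write $N^*(G)$ for the least size of a design that identifies all models compatible with $G$.*

Every model is compatible with some augmented graph: take its temporal graph, including self-loops, and add all non-responsive or parentless variables to $\mathrm{ch}(*)$. Competitors need not be compatible with $G$.

### 3.2 CONDITIONS FOR IDENTIFYING THE CAUSAL VARIABLES

We compare each experiment with the first one through the vectors
$$v_i=(b^i_l-b^i_1)_{l=2}^N\in\mathbb R^{N-1}.$$
Either $v_i$ or $-v_i$ is binary. The conditions of Lippe et al. (2022a) say that the codes are non-constant, distinct and not complementary. Equivalently, any two of the $v_i$ are linearly independent.

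The log-ratios $\log\big(dP_l(\cdot\mid h(u))/dP_1(\cdot\mid h(u))\big)$ are the same in equivalent models. By (1), this gives
$$\sum_{i=1}^Kv_iR_i(u)=\sum_{i=1}^Kv_i\hat R_i(u)\qquad\text{for every }u,\tag{2}$$
where $\hat R_i(u)$ is evaluated at the competitor's state $\hat h^{-1}(h(u))$. If we change one block of $u$, only the children of that block contribute to the change on the left. All variables may contribute on the right. The next definition describes when the two sides can nevertheless be matched term by term.

For $S\subseteq[K]$, let $S^+$ be the set of all $k\notin S$ with $v_k\in\mathrm{span}\{v_i:i\in S\}$. If $(v_i)_{i\in S}$ is linearly independent, we write $v_k=\sum_{i\in S}\alpha_{ki}v_i$ for $k\in S^+$, with $\alpha_k\in\mathbb R^S$.

**Definition 3.3.** *A set $S$ is* rigid *if $(v_i)_{i\in S}$ is linearly independent and the only weights $\tau_k\ge0$ for which $\sum_{k\in S^+}\tau_k\alpha_k\alpha_k^\top$ is diagonal are $\tau=0$.*

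Rigidity can be checked with a rank computation and a linear program.

**Lemma 3.4.** *Let $S$ be rigid. On a common probability space, let $(f_i)_{i\in S}$ be independent real random variables, and let $(g_k)_{k\in[K]}$ be independent real random variables. Suppose that $\sum_{i\in S}v_if_i=\sum_{k\in[K]}v_kg_k$. Then $g_k$ is constant for $k\notin S$, and $f_i-g_i$ is constant for $i\in S$.*

*Proof.* Let $k\notin S\cup S^+$. Choose $\lambda$ orthogonal to $v_i$ for all $i\in S$, with $\lambda^\top v_k\ne0$. Then $\sum_m(\lambda^\top v_m)g_m=0$. Independent summands with a constant sum are constant, because their characteristic functions have modulus one. Hence, $g_k$ is constant.

Comparing coefficients in the basis $(v_i)_{i\in S}$ now yields
$$f_i=g_i+Y_i+\text{const}\quad(i\in S),\qquad Y=\sum_{k\in S^+}\alpha_kg_k.$$
Each $\alpha_k$ has at least two nonzero entries, since otherwise $\alpha_k\alpha_k^\top$ would be diagonal. The Darmois–Skitovich theorem states that if two linear forms in finitely many independent variables are independent, then each variable with a nonzero coefficient in both forms is Gaussian or constant (Kagan et al., 1973, Chapter 3). Applied to pairs $f_i,f_{i'}$, it shows that each $g_k$ with $k\in S^+$ is Gaussian with some variance $\tau_k\ge0$.

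For $i\ne i'$, the independence of $f_i$ and $f_{i'}$ gives the following identity of characteristic functions:
$$\varphi_{g_i}(s)\varphi_{g_{i'}}(t)\,\varphi_{(Y_i,Y_{i'})}(s,t)=\varphi_{g_i}(s)\varphi_{g_{i'}}(t)\,\varphi_{Y_i}(s)\varphi_{Y_{i'}}(t).$$
Near the origin, the first two factors are nonzero and cancel. Thus, $\mathrm{Cov}(Y_i,Y_{i'})=0$, and $\mathrm{Cov}(Y)=\sum_k\tau_k\alpha_k\alpha_k^\top$ is diagonal. Rigidity forces $\tau=0$, so the $g_k$ with $k\in S^+$ are constant as well. ∎

**Rigid child sets are sufficient.** Suppose that all child sets of $G$ are rigid. Take a compatible model and an equivalent competitor.

First, let $u,u'$ differ only in block $j$. We subtract the two instances of (2) and apply Lemma 3.4 with
$$S=\mathrm{ch}(j),\qquad f_i=R_i(u)-R_i(u'),\qquad g_k=\hat R_k(u)-\hat R_k(u').$$
It follows that, for every $i\in[K]$,
$$R_i(u)-R_i(u')=\hat R_i(u)-\hat R_i(u')+\text{const}.\tag{3}$$
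By changing one block at a time, (3) extends to all $u,u'$. Therefore, $\mathcal D_i=\hat{\mathcal D}_i\subseteq\sigma(\hat C_i)$. In particular, $R_k(u)$ is a function of $\hat C_k$ for every $k\notin\mathrm{ch}(*)$.

Second, fix $u$ and let $S=\mathrm{ch}(*)$. For $i\in S$, put $f_i=R_i(u)$ and $g_i=\hat R_i(u)$. For $k\notin S$, put $g_k=\hat R_k(u)-R_k(u)$. Each $g_k$ is a function of $\hat C_k$, so the $g_k$ are independent. By (2) and Lemma 3.4, $\hat R_i(u)-R_i(u)$ is constant for every $i$.

Finally, each $i$ belongs to a rigid set, so $v_i\ne0$ and some experiment $l$ has $b^i_l=0$. Under $P_l(\cdot\mid h(u))$, both $e^{R_i(u)}$ and $e^{\hat R_i(u)}$ have expectation one. The constant is therefore zero, and $\hat R_i(u)=R_i(u)$.

**Rigid child sets are necessary.** Suppose that $S=\mathrm{ch}(j)$ is not rigid. We build a linear Gaussian model in which $C_0$ is a fresh standard normal vector in $\mathbb R^K$, and $C_i$ has one coordinate $C_{im}$ for each parent $m$:
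$$C^{t+1}_{im}=a_{im}\,(I_i-b^i_1)\,\psi_m(C^t)+\varepsilon^{t+1}_{im}.\tag{4}$$
The noises are independent standard normals, $\psi_m(u)$ is the first coordinate of block $u_m$, and $\psi_*=1$. We set $a_{im}=1$ unless stated otherwise, and $h$ is the identity.

Up to a term that depends only on $u$, we have $R_i(u)=\sum_ma_{im}\psi_m(u)C_{im}$. Varying the $\psi_m$ one at a time shows that the model is compatible with $G$ and that $\mathcal M_i=\sigma(C_i)$. In experiment $l$, the mean of $C_{im}$ is $a_{im}v_i(l)\psi_m(u)$, where we set $v_i(1)=0$.

There are three cases. In each, the competitor's state is an invertible linear function of $C$, so the competitor can express every $\psi_m$ in terms of its own previous state.

*Case 1: $v_i=0$ for some $i\in[K]$.* Then $C_i$ is standard normal noise in all experiments. The competitor moves it into block $0$ and lets $\hat C_i$ be constant, so $\hat{\mathcal M}_i\neq\mathcal M_i$.

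*Case 2: all $v_i$ are nonzero, and $\sum_{i\in S}\beta_iv_i=0$ for some $\beta\ne0$.* The reflection $H=\mathrm{Id}-2\beta\beta^\top/\|\beta\|^2$ fixes the mean of $(C_{ij})_{i\in S}$ in every experiment and preserves its covariance. Replacing this vector by its image under $H$ gives an equivalent competitor of the form (4), with $\hat{\mathcal M}_i=\sigma(\hat C_i)$. The vector $\beta$ has two nonzero entries $i\neq i'$, and $H_{ii'}\ne0$. Hence, $\hat C_{ij}$ is not a function of $C_i$.

*Case 3: all $v_i$ are nonzero, $(v_i)_{i\in S}$ is independent, and $\Lambda=\sum_{k\in S^+}\tau_k\alpha_k\alpha_k^\top$ is diagonal for some nonzero $\tau\ge0$.* Let
$$S'=\{i\in S:\Lambda_{ii}>0\},\qquad T=S'\cup\{k\in S^+:\tau_k>0\}.$$
Every $\alpha_k$ with $\tau_k>0$ is nonzero and supported on $S'$. For $i\in S'$, define $\alpha_i=e_i$, $\tau_i=\Lambda_{ii}$ and $a_{ij}=\sqrt{2\Lambda_{ii}}$. Then $\sum_{k\in T}\tau_k\alpha_k\alpha_k^\top=2\Lambda$, so the $T\times S'$ matrix with entries $U_{ki}=\sqrt{\tau_k}\,\alpha_{ki}/a_{ij}$ has orthonormal columns. Complete it to an orthogonal matrix $(U\;W)$, and set
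$$Z=U\,(C_{ij})_{i\in S'}+W\eta,$$
where $\eta$ consists of $|T|-|S'|$ coordinates of $C_0$. In experiment $l$, the $Z_k$ are independent Gaussians with unit variance and means $\sqrt{\tau_k}\,v_k(l)\psi_j(u)$.

The competitor removes $\eta$ from $C_0$, replaces $C_{ij}$ by $Z_i$ for $i\in S'$, and appends $Z_k$ to $C_k$ for $k\in T\setminus S'$. It is equivalent and again of the form (4), so $\hat{\mathcal M}_i=\sigma(\hat C_i)$. For $i\in S'$, row $i$ of $U$ has squared norm $1/2$. Hence, $Z_i$ involves $\eta$ and is not a function of $C_i$.

We have proved the following criterion.

**Theorem 3.5.** *In the setting of Section 3.1, a design identifies all models compatible with an augmented graph $G$ if and only if every child set of $G$ is rigid. In that case, $\hat R_i(u)=R_i(u)$ for every equivalent competitor and all $i,u$.*

### 3.3 DERIVING THE MINIMAL NUMBER OF EXPERIMENTS

We start with the lower bound. Suppose that all child sets are rigid. The largest one provides $\Delta$ independent vectors in $\mathbb R^{N-1}$, so $N\ge\Delta+1$. Moreover, every $i$ lies in some child set $S$. Thus $v_i\neq0$, and no other $v_k$ is a multiple of $v_i$: for $k\in S$ this would contradict independence, and for $k\notin S$ it would make $\alpha_k\alpha_k^\top$ diagonal. Up to sign, the $v_i$ are therefore distinct nonzero binary vectors. This gives $K\le2^{N-1}-1$, that is, $N\ge\lfloor\log_2K\rfloor+2$.

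For the upper bound, we draw the codes at random.

---

**Algorithm 1** Random design.

**Require:** Number of variables $K$, and $n$ with $2^n>K$

1. Draw $v_1,\dots,v_K$ uniformly without replacement from $\{0,1\}^n\setminus\{0\}$.
2. Set $E_1=\emptyset$.
3. For $l=2,\dots,n+1$, let $E_l$ contain the variables $i$ with $v_i(l)=1$, where the entries of $v_i$ are indexed by $2,\dots,n+1$.

---

A simple way to make $S$ rigid is to ensure that no $v_k$ lies in the span of $\{v_i:i\in S\setminus\{k\}\}$. A subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ binary points. Conditional on $d\le\Delta\le n$ other vectors, $v_k$ thus lies in their span with probability at most
$$\frac{2^d-1-d}{2^n-1-d}\le2^{\Delta-n}.$$
Summing over $k$ and the $K+2$ child sets bounds the failure probability by $K(K+2)2^{\Delta-n}$. This argument needs about $\Delta+2\log_2K$ experiments.

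To reach the optimal constant, we must tolerate additional vectors in the span. A single such vector is harmless. Rigidity can fail only if two of them have coefficients whose signs conflict, and this is much less likely. Appendix A.1 turns this observation into the following bound.

**Lemma 3.6.** *For every $\epsilon>0$, there is a constant $A$ such that the following holds. If $n\ge(1+\epsilon)\Delta$ and $2^n>K$, then under Algorithm 1 any fixed set of at most $\Delta$ variables fails to be rigid with probability at most $n^A2^{-n}$.*

All child sets are therefore rigid except with probability $(K+2)n^A2^{-n}$. For $n=\lceil(1+\epsilon)\max\{\Delta,\log_2K\}\rceil$, this probability is at most $2n^A2^{-\epsilon n/(1+\epsilon)}$. It tends to zero as $K\to\infty$, uniformly in $G$. If $(1+\epsilon)\Delta\le\log_2K$, it also tends to zero for $n=\lceil\log_2K+(A+1)\log_2\log_2K\rceil$. Together with Theorem 3.5, this gives our main result.

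**Theorem 3.7.** *In the setting of Section 3.1, let $G$ be any augmented graph on $K$ variables with out-degree $\Delta$, and let $\epsilon>0$. Then*
$$N^*(G)\ge\max\{\Delta+1,\ \lfloor\log_2K\rfloor+2\}.$$
*If $n\ge(1+\epsilon)\Delta$ and $2^n>K$, the $n+1$ experiments of Algorithm 1 identify all models compatible with $G$ with probability at least*
$$1-(K+2)\,2^{-n}\min\{K2^\Delta,\ n^{A(\epsilon)}\}.$$
*Consequently, uniformly in $G$ as $K\to\infty$,*
$$N^*(G)=(1+o(1))\max\{\Delta,\log_2K\}.$$
*If $(1+\epsilon)\Delta\le\log_2K$, then $N^*(G)=\log_2K+O_\epsilon(\log\log K)$.*

The random design does not use $G$, but its guarantee refers to a graph that is fixed before the draw. One may instead ask for a single design that serves all graphs of out-degree at most $\Delta$. Every nonempty set $S$ with $|S|\le\Delta$ is a child set of such a graph: give one member of $S$ the children $S$, and give each variable outside $S$ a self-loop. Hence, all sets of size at most $\Delta$ have to be rigid. Appendix A.2 shows that this has a simple form.

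**Lemma 3.8.** *Let $1\le\Delta\le K$. All sets of size at most $\Delta$ are rigid if and only if any $\max\{\Delta,2\}$ of the vectors $v_i$ are linearly independent.*

For $\Delta\le2$, this is exactly the condition of Lippe et al. (2022a). Their designs therefore identify all compatible models, and $N^*(G)=\lfloor\log_2K\rfloor+2$. At the other extreme, $\mathrm{ch}(*)=[K]$ can accommodate every model, and exactly $K+1$ experiments are needed.

In between, the size of such a universal design is a known quantity. For $2\le\Delta\le K$, the fewest rows of a binary matrix with $K$ columns, any $\Delta$ of which are independent over $\mathbb R$, is $\Theta(\Delta\log K/\log\Delta)$ (Bshouty and Mazzawi, 2015). For $\Delta=\lceil\log_2K\rceil$, a universal design thus needs $\Theta(\log^2K/\log\log K)$ experiments, whereas Algorithm 1 needs only $(1+o(1))\log_2K$.

Finally, consider perfect interventions. Suppose that $\mathrm{ch}(*)=\emptyset$, and restrict both the model and its competitors as follows: all variables are responsive, and neither $p_0(\cdot\mid u)$ nor any $p_i(\cdot\mid u,1)$ depends on $u$. Then
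$$\log\frac{dP_l(\cdot\mid h(u))}{dP_l(\cdot\mid h(u'))}=\sum_i(b^i_l-1)\big(R_i(u)-R_i(u')\big).$$
This is the difference of two instances of (2) for the design extended by a new first experiment that targets every variable. If the extended design has rigid child sets, the derivation of (3) applies and gives $\hat{\mathcal M}_i=\hat{\mathcal D}_i=\mathcal D_i=\mathcal M_i$. Otherwise, the counterexamples of Section 3.2 apply with $b^i_1=1$ for all $i$, and they lie in the restricted class.

Complementing a code only changes the sign of $v_i$, which preserves rigidity. An optimal design for $G$ can therefore be chosen to start with the experiment $[K]$, and this experiment can then be omitted.

**Corollary 3.9.** *Let $\mathrm{ch}(*)=\emptyset$. If the model and its competitors have perfect interventions, responsive variables and a block $C_0$ that is independent of the past, then the minimal number of experiments is $N^*(G)-1$. For $\Delta\le2$, it equals $\lfloor\log_2K\rfloor+1$.*

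## 4 EXAMPLES

**The pairwise condition is not sufficient.** For $K=3$, the algorithm of Lippe et al. (2022a) returns, up to relabeling, the experiments $\emptyset$, $\{1,3\}$ and $\{2,3\}$. Here, $v_1+v_2=v_3$. Consider scalar variables with a common parent and standard normal noise:
$$C_i^{t+1}=\tfrac12I_i\,C_1^t+\varepsilon_i^{t+1},\qquad \hat C=HC,\qquad H=\frac13\begin{pmatrix}1&-2&2\\-2&1&2\\2&2&1\end{pmatrix}.$$
The matrix $H$ is orthogonal, equals its own inverse, and fixes the three target vectors $(0,0,0)$, $(1,0,1)$ and $(0,1,1)$. In all three experiments, we therefore have
$$\hat C_i^{t+1}=\tfrac12I_i\,(H\hat C^t)_1+\hat\varepsilon_i^{t+1},$$
again with independent standard normal noise. Both models satisfy the CITRIS condition $C_i^{t+1}\not\perp\!\!\!\perp I_i^{t+1}\mid C^t,I_j^{t+1}$ for $j\ne i$. In both, the minimal causal variables are the three coordinates. Yet each $\hat C_i$ mixes all of $C_1,C_2,C_3$, so no method can recover the variables of both models from their common data.

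The same example applies to the dynamics variability condition of BISCUIT, which asks for a nonzero second derivative of the log-ratio. After substituting $C_i=\tilde C_i+e^{\tilde C_i}$, that derivative equals $\frac12C_1^te^{\tilde C_i}$, and the ambiguity remains. Thus, this condition does not restore the bound $\lfloor\log_2K\rfloor+2$. The example does not satisfy BISCUIT's alternative condition, time variability.

**Linear independence is not the exact criterion.** In the design above, $S=\{1,2\}$ is rigid although its span contains $v_3$, because $\alpha_3\alpha_3^\top$ has a nonzero off-diagonal entry. In contrast, let $K=7$ and use all nonzero vectors of $\{0,1\}^3$. The vectors $110,101,011$ are independent. In this basis, the remaining four have the coefficients
$$\tfrac12(1,1,-1),\quad\tfrac12(1,-1,1),\quad\tfrac12(-1,1,1),\quad\tfrac12(1,1,1).$$
Their outer products sum to the identity. Hence, the design fails for any graph in which these three variables form a child set.

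## 5 CONCLUSION

In this paper, we characterized the designs that identify causal variables from temporal intervened sequences with known targets and positive densities. For every augmented graph, the worst case over compatible models requires $(1+o(1))\max\{\Delta,\log_2K\}$ experiments, and random codes attain this number. The earlier count $\lfloor\log_2K\rfloor+2$ is exact for $\Delta\le2$.

Our results concern population distributions, and we have not evaluated the designs empirically. The lower bound for a given graph uses one coordinate per incoming edge, so particular graphs may need fewer experiments if all variables are scalar. This case, the exact lower-order terms, and limits on the number of targets per experiment remain open.

## A COMBINATORIAL DETAILS

This appendix proves the two lemmas used in Section 3.3. We first treat random designs and then universal ones.

### A.1 PROOF OF LEMMA 3.6

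We use the following result of Erdős (1945). If $\beta$ has at least $q\ge1$ nonzero entries and $x$ is a uniform binary vector, then for every $y$,
$$\Pr(\beta^\top x=y)\le\binom q{\lfloor q/2\rfloor}2^{-q}\le\min\{\tfrac12,\,q^{-1/2}\}.\tag{5}$$

For $2\le n<8$, the lemma is trivial once $A\ge7$, so let $n\ge8$. Any $t\le n+2$ specified vectors of Algorithm 1 take a given joint value with probability at most $(2^n-t)^{-t}\le2\cdot2^{-nt}$. At the cost of a factor two, we may therefore treat their entries as independent fair bits. We view the vectors as columns of a matrix with $n$ rows. Fix $S$ with $|S|\le\Delta$. Rigidity can fail in two ways.

**Dependent columns.** Some $Q\subseteq S$ of size $s\geq1$ is minimally dependent. Then some $s-1$ rows of its columns have rank $s-1$. These rows determine, up to scale, a kernel vector with no zero entry. Each of the other rows must be orthogonal to this vector. We choose $Q$ and the $s-1$ rows, condition on these rows, and apply (5) to the others. The probability of this failure is at most
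$$2\sum_{s=1}^\Delta\binom\Delta s\binom n{s-1}\min\{\tfrac12,s^{-1/2}\}^{\,n-s}.\tag{6}$$

**Independent columns that are not rigid.** Let $\sum_k\tau_k\alpha_k\alpha_k^\top$ be diagonal with $\tau\ge0$, and choose $k$ with $\tau_k>0$. The columns are distinct, nonzero and binary, so $\alpha_k$ has two nonzero entries $i\ne j$. The $(i,j)$ entry of the sum vanishes, so the product $\alpha_{k'i}\alpha_{k'j}$ has the opposite sign for some $k'$. After exchanging $k$ and $k'$ if necessary,
$$\alpha_{ki}\alpha_{kj}>0>\alpha_{k'i}\alpha_{k'j}.\tag{7}$$

Let $Q$ be the union of the supports of $\alpha_k$ and $\alpha_{k'}$, and let $s=|Q|$. Some $s$ rows of the columns in $Q$ form an invertible matrix. The entries of these rows in the columns $Q\cup\{k,k'\}$ determine $\alpha_k$ and $\alpha_{k'}$. Each remaining row $(x,y,y')\in\{0,1\}^Q\times\{0,1\}^2$ must satisfy
$$y=\alpha_k^\top x,\qquad y'=\alpha_{k'}^\top x.\tag{8}$$

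We bound the probability of (8) in two ways. First, one of the two coefficient vectors has at least $s/2$ nonzero entries, so (5) gives the bound $(2/s)^{1/2}$.

Second, fix all coordinates of $x$ except $(x_i,x_j)$. By (7), $\alpha_k^\top x$ takes three distinct values on $\{00,10,11\}$ and on $\{00,01,11\}$. Likewise, $\alpha_{k'}^\top x$ takes three distinct values on $\{10,00,01\}$ and on $\{10,11,01\}$. These are all the triples of the four points. Hence, both forms lie in $\{0,1\}$ at no more than two of the four points. Since $x$ determines $(y,y')$ in (8), at most $2^{s-1}$ of the $2^{s+2}$ possible rows satisfy it. This gives the bound $1/8$.

We now choose $Q$, $k$, $k'$ and the $s$ rows, and condition on these rows. The probability of the second failure is at most
$$2K^2\sum_{s=2}^\Delta\binom\Delta s\binom ns\min\{\tfrac18,(2/s)^{1/2}\}^{\,n-s}.\tag{9}$$

**Summation.** Put $\gamma=\epsilon/(1+\epsilon)$, so that $n-s\ge\gamma n$ for all $s\le\Delta$. Choose an integer $s_0=s_0(\epsilon)$ with $(2/s_0)^{\gamma/2}\le2^{-5}$, and recall that $K^2\le4^n$.

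For $s\le s_0$, the two binomial coefficients have a product of at most $n^{2s}$. Each such $s$ contributes at most $2(8n^2)^s2^{-n}$ to each of (6) and (9).

For $s>s_0$, the last factor in each sum is at most $2^{-5n}$, and the products of binomial coefficients sum to at most $4^n$. These terms contribute at most $2\cdot4^n\cdot4^n\cdot2^{-5n}=2\cdot2^{-n}$ to each of (6) and (9).

The total is at most $4\big(s_0(8n^2)^{s_0}+1\big)2^{-n}$, which is bounded by $n^A2^{-n}$ for a suitable $A=A(\epsilon)$. ∎

### A.2 PROOF OF LEMMA 3.8

Let $d=\max\{\Delta,2\}$. If all sets of size at most $\Delta$ are rigid, their vectors are independent. Rigidity of the singletons also gives pairwise independence. This proves one direction.

Conversely, suppose that any $d$ of the vectors are independent. If $|S|<d$, then $S^+$ is empty and $S$ is rigid. Now let $|S|=d$. We claim that $|S^+|\le d-1$. The argument refines the bound of Plotkin (1960).

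Suppose otherwise, and choose $T\subseteq S\cup S^+$ with $|T|=2d$. Consider the sign vectors $x_l=(1-2b^k_l)_{k\in T}$ of the experiments. Their differences span the row space $L$ of the matrix $(v_k)_{k\in T}$, which has dimension $d$. Any $d$ columns of this matrix span all the others, so a nonzero element of $L$ has at most $d-1$ zeros.

Choose $d+1$ affinely independent sign vectors and call them $y_0,\dots,y_d$. Any two of them agree in at most $d-1$ coordinates, so $y_a^\top y_b\le-2$ for $a\ne b$. Consequently,
$$0\le\Big\|\sum_ay_a\Big\|^2\le2d(d+1)-2d(d+1)=0.$$
Thus, $\sum_ay_a=0$, and any two of the vectors agree in exactly $d-1$ coordinates. It follows that $y_a=\frac1{d+1}\sum_b(y_a-y_b)$ lies in $L$ for every $a$. But then $y_0+y_1\in L$ has $d-1\ge1$ nonzero entries and $d+1$ zeros. This contradiction proves the claim.

If $\sum_{k\in S^+}\tau_k\alpha_k\alpha_k^\top$ is diagonal, the claim shows that this $d\times d$ matrix has rank at most $d-1$. Some diagonal entry $\sum_k\tau_k\alpha_{ki}^2$ therefore vanishes. Every $\alpha_{ki}$ is nonzero, since otherwise at most $d$ of the vectors would be dependent. Hence, $\tau=0$ and $S$ is rigid. ∎
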